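# Best Fitting Unions of a Given Number of Fixed-Length Substring Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the density measure of Ono and Ng, a union of substring patterns that covers a sample fits it better when it generates fewer strings. We ask which $k$ patterns of length $l$ generate the fewest. We show that the strings of length $l$ containing a run $a^j$ of one letter generate fewer long strings than any other set of the same size, up to the choice of the letter. This holds for every alphabet and all $j\le l$. It follows from a sharp inequality for languages closed under substrings: a run-length-limited language has, at every length, the least number of strings possible for its growth rate. For example, a growth rate of at least the golden ratio forces at least $2,3,5,8,\ldots$ strings of lengths $1,2,3,4,\ldots$. For $j\ge l/2+O(\log l)$ the same sets are the unique optima at every length above $l$, which gives an exact edge-isoperimetric inequality for de Bruijn graphs. For other values of $k$ we determine the optimum asymptotically.

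## 1 Introduction

A description of a set of strings is informative only if it excludes most other strings. Ono and Ng [11] made this precise by a notion of *density*, which prefers, among the pattern languages covering a sample, the one with the fewest strings up to a given length. They ranked single substring patterns of a fixed length by their self-overlaps, and the best in this ranking is a run of one letter. They also proved that finding the best union is NP-complete. That proof uses patterns which do not overlap, so that the size of a union is essentially proportional to the number of its patterns.

Overlapping patterns can be far more economical. Over $\{a,b\}$, the strings $aaaaa$, $bbbbb$ and $ababa$ are each very good on their own, and together they occur in ten strings of length six. The strings $aaaaa$, $aaaab$ and $baaaa$ occur in only eight, because together they imitate the shorter pattern $aaaa$. This suggests two questions: (1) which $k$ patterns of length $l$ generate the fewest strings, and (2) how much can overlaps save? We answer the first exactly whenever $k$ is the number of strings of length $l$ containing a given run, and the second asymptotically.

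For $k=1$, the comparison by self-overlaps goes back to Guibas and Odlyzko [7]; see Bunimovich and Yurchenko [3] for its form in terms of escape rates. Haritha and Agarwal [8] compare two given unions when the alphabet is large in terms of $k$ and $l$, or when distinct patterns do not overlap. For $l=2$ and long strings, the question is that of the largest spectral radius of a $(0,1)$-matrix with a given number of ones. It was studied by Brualdi and Hoffman [2] and Friedland [6], and completed by Cheng and Weng [5]. Ahlswede and Lebedev [1] gave bounds for a related problem on shadows of sets of strings. We know of no earlier exact solution with both $k$ and $l$ unbounded, apart from those given by submultiplicativity, which correspond to forbidding letters.

Our main inequality is closest to the work of Mauduit and Moreira [10]. They observe that a binary language closed under substrings has at most Fibonacci growth if it has three strings of length two, and at most Tribonacci growth if it has seven of length three. In those cases a single string is missing. Theorem 1 draws the same conclusions from the count at any one greater length, over any alphabet. They also ask whether every entropy has a pointwise least complexity function [10, Problem 9.1 and Proposition 9.2]. Theorem 1 identifies this function for the entropy of every language defined by forbidding one run.

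After fixing notation, we state the problem and derive a recurrence inequality that compares an arbitrary language with a run-length-limited one. We then treat long strings, strings of any length, and arbitrary $k$, in that order.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of $q\ge2$ letters, and let $\Gamma$ denote an arbitrary finite alphabet. We write $\Gamma^n$ for the strings of length $n$ and $\varepsilon$ for the empty string. An *extension* of $w$ is a string with prefix $w$, possibly $w$ itself. A language is *factorial* if it contains all substrings of its members. If a factorial language has $p(n)$ strings of length $n$, its *growth rate* is $\lim p(n)^{1/n}$, which exists by submultiplicativity.

For $T\subseteq\Sigma^l$, the substring patterns $P(T)=\{x_1tx_2\mid t\in T\}$ generate the strings that contain a member of $T$. As in [11], $\Phi(T,m)$ is the number of these strings of length $m$. If $P(T)$ covers a sample $S$ whose longest string has length $m$, its density is $|S|/\sum_{r\le m}\Phi(T,r)$. The remaining strings *avoid* $T$. We write $N_T(m)=q^m-\Phi(T,m)$ for their number and $\rho(T)$ for their growth rate. We also use $\rho(T)$ for sets over $\Gamma$.

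For $a\in\Sigma$ and $j\ge1$, let $R(n)=R_j(n)$ be the number of strings in $\Sigma^n$ that do not contain $a^j$. Then $R(n)=q^n$ for $n<j$, and
$$R(n)=(q-1)\bigl(R(n-1)+\cdots+R(n-j)\bigr)\qquad(n\ge j).\tag{1}$$
The growth rate $\beta=\beta_j$ of these strings satisfies
$$(q-1)(\beta^{-1}+\cdots+\beta^{-j})=1,\qquad (q-\beta)\beta^j=q-1.\tag{2}$$
We have $q-1=\beta_1<\beta_2<\cdots<q$ and $\beta_2>1.6$.

For $j\le l$, the *run set* $T_{j,l}(a)$ consists of the strings in $\Sigma^l$ that contain $a^j$. Its size is $k_{j,l}=q^l-R(l)$, and exactly $R(m)$ strings of length $m\ge l$ avoid it. If $h=l-j\le j$, then $k_{j,l}=q^h+h(q-1)q^{h-1}$. For $q=2$ these sizes are $1,3,8,20,48,\ldots$.

## 3 Tightest Unions of Substring Patterns

The highest density that a cover by $k$ patterns can have is governed by the following extremal problem.

> **Problem** Tightest Union
> **Given:** Integers $k\le q^l$ and $m>l$.
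> **Find:** A set $T\subseteq\Sigma^l$ with $|T|=k$ minimizing $\Phi(T,m)$.

Equivalently, we maximize $N_T(m)$. For large $m$ this requires maximizing $\rho(T)$. Submultiplicativity gives $\rho(T)^l\le q^l-k$, which is sharp for run sets only when $j=1$. The rest of this section develops the bound that replaces it.

### 3.1 Weighting strings

A *weighting of ratio* $\rho>0$ is a function $f:\Gamma^*\to[0,1]$ with $f(\varepsilon)=1$ such that, for every string $w$,

- **(W1)** $\sum_{c\in\Gamma}f(wc)=\rho f(w)$;
- **(W2)** $f(cw)\le f(w)$ for every letter $c$;
- **(W3)** if $f(w)>0$, then $f(cw)>0$ for some letter $c$.

Its *support* $X=\{w\mid f(w)>0\}$ is factorial by (W1) and (W2). We write $p(n)=|X\cap\Gamma^n|$. By (W1), the strings of length $n$ have total weight $\rho^n$, so $p(n)\ge\rho^n$.

Informally, $f(w)$ is the proportion of all continuations that may follow $w$. The next lemma is the usual Perron–Frobenius construction [12]. It is proved in Appendix A.

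**Lemma 1.** *Let $T\subseteq\Gamma^l$ with $\rho(T)>0$. There is a weighting of ratio $\rho(T)$ whose support $X$ contains no member of $T$, and which also satisfies*

- **(W4)** *$f(cw)=f(w)$ whenever $|w|=l-1$ and $cw\in X$.*

### 3.2 Comparing a language with a run constraint

Fix $q$ and $j$. For $-1\le i\le j-1$ define
$$\theta_i=(q-\beta)\sum_{t=i}^{j-2}\beta^t,\qquad \omega_i=\beta^i-\theta_i,\qquad \gamma_{i+1}=(q-1)\theta_i .$$
Then $\theta_{j-1}=0$, and $\theta_{-1}=1/\beta$ by (2). Hence
$$\omega_{-1}=0,\qquad \omega_{j-1}=\beta^{j-1},\qquad \gamma_0=\frac{q-1}{\beta}>\frac12,\qquad \gamma_0>\gamma_1>\cdots>\gamma_j=0 .$$
For $0\le i\le j-1$ we have $\theta_{i-1}-\theta_i=(q-\beta)\beta^{i-1}$ and $\beta\theta_{i-1}=\theta_i+\gamma_0$. These give
$$\omega_i=q\omega_{i-1}+\gamma_i=\beta\omega_{i-1}+\gamma_0,\qquad \beta\gamma_i=\gamma_{i+1}+(q-1)\gamma_0.\tag{3}$$
It follows that
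$$\sum_{i=0}^{j-1}\gamma_iR(n-i)=\beta^n\qquad(n\ge j-1).\tag{4}$$
Indeed, for $n=j-1$ the sum is $\sum_i\gamma_iq^{j-1-i}=\omega_{j-1}$. By (1) and the last identity of (3), it is multiplied by $\beta$ whenever $n$ increases by one.

Let $f$ be a weighting of ratio $\rho\le\beta$, let $A\subseteq\Gamma^*$ be closed under prefixes, and fix a level $n$. The *height* of a string $w$ is $n-|w|$. For $w$ of height $i$, where $0\le i\le j-1$, put
$$F(w)=\sum_{x\in A,\ |x|=n}f(x),\qquad G(w)=\sum_{x\in A,\ |x|\le n}\gamma_{n-|x|},$$
both sums being restricted to extensions $x$ of $w$. Both vanish if $w\notin A$, and $F(w)\le\rho^if(w)\le\beta^i$.

The next lemma bounds the weight at the bottom of a tree by a linear function of the sizes of its levels. It does not restrict the size of $\Gamma$.

**Lemma 2.** *If $w$ has height $i$, where $0\le i\le j-1$, then $G(w)\ge\min\{F(w),\omega_i\}$. In particular, $G(w)\ge F(w)$ at height $j-1$.*

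*Proof.* We may assume $w\in A$. If $i=0$, then $G(w)=\gamma_0=\omega_0$. Let $i>0$, so that
$$F(w)=\sum_cF(wc),\qquad G(w)=\gamma_i+\sum_cG(wc).$$
Call a child $wc$ *heavy* if $G(wc)\ge\omega_{i-1}$. If at least $q$ children are heavy, then $G(w)\ge\gamma_i+q\omega_{i-1}=\omega_i$.

Otherwise at most $q-1$ are heavy. A heavy child has $F(wc)\le\beta^{i-1}\le G(wc)+\theta_{i-1}$. Every other child has $F(wc)\le G(wc)$ by induction. Therefore
$$F(w)\le\sum_cG(wc)+(q-1)\theta_{i-1}=G(w).$$
The last statement holds because $F(w)\le\beta^{j-1}=\omega_{j-1}$ at height $j-1$. □

We apply Lemma 2 to the left special factors of $X$, which count the first difference of $p$ (see Cassaigne [4]). Let $\deg w$ be the number of letters $c$ with $cw\in X$. For $r\ge2$ let $A_r=\{w\mid\deg w\ge r\}$. Each $A_r$ is closed under prefixes. Write $F_r$ and $G_r$ for the corresponding functions at level $n$, and put $e(n)=p(n)-R(n)$.

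**Lemma 3.** *For a weighting of ratio $\rho\le\beta$ and every $n\ge j-1$,*
$$\gamma_0e(n+1)-\sum_{i=0}^{j-1}(\gamma_i-\gamma_{i+1})e(n-i)+\beta^{n+1}-\rho^{n+1}\ \ge\ \sum_{r\ge2}\ \sum_{|u|=n-j+1}\bigl(G_r(u)-F_r(u)\bigr),$$
*and every term on the right is non-negative.*

*Proof.* Non-negativity is Lemma 2. By (W3), each $w\in X$ belongs to exactly $\deg w-1$ of the sets $A_r$. Hence $\sum_r|A_r\cap\Gamma^t|=p(t+1)-p(t)$ for every $t$. Together with (4), this gives
$$\begin{aligned}\sum_{r,u}G_r(u)&=\sum_{i=0}^{j-1}\gamma_i\bigl(p(n+1-i)-p(n-i)\bigr)\\&=\gamma_0e(n+1)-\sum_{i=0}^{j-1}(\gamma_i-\gamma_{i+1})e(n-i)+\beta^{n+1}-\beta^n .\end{aligned}$$
By (W2), $(\deg w)f(w)\ge\sum_cf(cw)$. Therefore
$$\sum_{r,u}F_r(u)=\sum_{w\in X\cap\Gamma^n}(\deg w-1)f(w)\ge\rho^{n+1}-\rho^n\ge\rho^{n+1}-\beta^n .$$
Subtracting proves the lemma. □

## 4 Solutions of the Tightest Union Problem

### 4.1 The case of $k=k_{j,l}$ and long strings

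**Theorem 1.** *Let $q\ge2$ and $j\ge1$. Let $K$ be a factorial language over any finite alphabet, with growth rate at least $\beta_j$. Then $K$ has at least $R_j(l)$ strings of each length $l\ge1$. If equality holds for some $l\ge j$, then, after renaming letters, the strings of that length in $K$ are exactly those of $\Sigma^l$ not containing $a^j$.*

*Proof.* We prove the following claim by induction on $j$.

> For every weighting of ratio $\rho\ge\beta_j$, we have $p(n)\ge R_j(n)$ for all $n$. If $p(l)=R_j(l)$ for some $l\ge j$, then $\rho=\beta_j$ and, after renaming letters, $X$ consists of strings over $\Sigma$ not containing $a^j$.

Clearly $e(0)=0$. For $1\le n<j$ we have $\rho>\beta_n$. The claim for $n$ then gives $p(n)>R_n(n)=q^n-1$, that is, $e(n)\ge0$.

The function $(\beta/\rho)^{|w|}f(w)$ is a weighting of ratio $\beta$ with the same support as $f$. Applying Lemma 3 to it, we obtain
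$$\gamma_0e(n+1)\ge\sum_{i=0}^{j-1}(\gamma_i-\gamma_{i+1})e(n-i)\qquad(n\ge j-1).\tag{5}$$
All coefficients are positive, so $e(n)\ge0$ for every $n$.

Suppose that $e(l)=0$ with $l\ge j$. Using (5) for $n=l-1,\ldots,j-1$ in turn, we find $e(n)=0$ for all $n\le l$. If $j=1$, then $X$ uses $q-1$ letters, which we identify with $\Sigma\setminus\{a\}$.

If $j\ge2$, then $X$ uses $q$ letters and misses a string $v$ of length $j$ over them. The $2q$ strings $cv$ and $vc$ are distinct unless $v$ is a power of a letter. Since
$$p(j+1)\ge R(j+1)=q^{j+1}-2q+1,\tag{6}$$
we must have $v=a^j$ for some $a$. In both cases $\rho^n\le p(n)\le R(n)$ for all $n$, so $\rho=\beta_j$. This proves the claim.

Now let $K\subseteq\Gamma^*$ and $T=\Gamma^l\setminus K$. Every string of $K$ avoids $T$, so $\rho(T)\ge\beta_j$. The weighting of Lemma 1 has $X\cap\Gamma^l\subseteq K$, and both assertions follow from the claim. □

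For $q=j=2$, the number $\beta_j$ is the golden ratio and the $R_j(l)$ are Fibonacci numbers. This is the example in the abstract.

**Theorem 2.** *Let $1\le j\le l$. Let $T\subseteq\Sigma^l$ satisfy $|T|\ge k_{j,l}$, and suppose $T\ne T_{j,l}(a)$ for every letter $a$. Then $\rho(T)<\beta_j$. Consequently, for all sufficiently large $m$,*
$$\Phi(T,m)>\Phi(T_{j,l}(a),m)\quad\text{and}\quad\sum_{r\le m}\Phi(T,r)>\sum_{r\le m}\Phi(T_{j,l}(a),r).$$

*Proof.* The strings avoiding $T$ form a factorial language with at most $R(l)$ strings of length $l$. If its growth rate were at least $\beta$, Theorem 1 would give $T=T_{j,l}(a)$ for some $a$. Thus $\rho(T)<\beta$ and $N_T(m)=o(\beta^m)$. Both inequalities follow, since $R(m)\ge\beta^m\ge1$. □

### 4.2 The case of $k=k_{j,l}$ and strings of any length

Density is defined at the length of the longest sample string, which need not be large. When the run fills a little more than half of the pattern, no assumption on this length is needed.

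**Theorem 3.** *Let $j\le l$ and $q^{2j-l}\ge64q^2l^3$. Let $T\subseteq\Sigma^l$ satisfy $|T|=k_{j,l}$, and suppose $T\ne T_{j,l}(a)$ for every letter $a$. Then $\Phi(T,m)>\Phi(T_{j,l}(a),m)$ for every $m>l$.*

The proof uses two lemmas, proved in Appendices B and C. The first separates the growth rate of the run sets from that of all their competitors.

**Lemma 4.** *Let $2\le j\le l<2j$ and $\eta=1/(8lq^{l+1})$. If $T\subseteq\Sigma^l$ has $|T|=k_{j,l}$ and $\rho(T)\ge\beta_j-\eta$, then $T=T_{j,l}(a)$ for some letter $a$.*

The second relates the growth rate to individual lengths. Put $H_T(m)=q-N_T(m+1)/N_T(m)$.

**Lemma 5.** *Let $T\subseteq\Sigma^l$ and $\delta=|T|/q^l$, with $l\delta\le1/4$. Then*

1. *$H_T(m)\le q\delta/(1-2l\delta)\le2q\delta$ for all $m\ge0$;*
2. *$H_T(m)\ge(1-2l\delta)(q-\rho(T))$ for all $m\ge l$.*

*The proof of Theorem 3.* Put $\xi=l^2q^{-j}$ and $\tau=(q-1)q^{-j}$. The hypothesis implies $j\ge2$, $l<2j$ and $\xi\le1/8$. It also gives
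$$8\xi\tau<8l^2q^{1-2j}\le\eta.\tag{7}$$
Since $k_{j,l}\le lq^{l-j}$, we have $l\delta\le\xi$. By (2), $q-\beta\ge\tau$. Lemmas 4 and 5 therefore yield
$$H_T(m)\ge(1-2\xi)(\tau+\eta)\qquad(m\ge l).$$

For the run set, (1) gives $qR(m)-R(m+1)=(q-1)R(m-j)$. Lemma 5(1), applied to $\{a^j\}\subseteq\Sigma^j$, gives
$$R(m)\ge q^j(1-2q^{-j})^jR(m-j)\ge q^j(1-2\xi)R(m-j).$$
Hence $q-R(m+1)/R(m)\le\tau/(1-2\xi)$.

By (7) and $\xi\le1/8$, we have $(1-2\xi)^2(\tau+\eta)\ge\tau-4\xi\tau+\eta/2>\tau$. It follows that
$$\frac{N_T(m+1)}{N_T(m)}<\frac{R(m+1)}{R(m)}\qquad(m\ge l).$$
As $N_T(l)=R(l)$, the theorem follows. □

The de Bruijn graph has vertex set $\Sigma^l$, and each string of length $l+1$ is an arc from its prefix to its suffix. The number of arcs leaving $T$ is $\Phi(T,l+1)-q|T|$. The case $m=l+1$ thus gives the following.

**Corollary 1.** *Let $h\ge0$ and $q^{l-2h}\ge64q^2l^3$. Every set of $q^h+h(q-1)q^{h-1}$ vertices of the de Bruijn graph has at least $(q-1)q^h$ leaving arcs. Equality holds exactly for the sets $T_{l-h,l}(a)$.* □

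For $q=2$, the range of $j$ in Theorem 3 is best possible up to $O(\log l)$. To see this, let $3\le j\le(l+1)/2$, and replace $y=a^jb^{l-j}$ in $T_{j,l}(a)$ by $x=a^{j-1}b^{l-2j+2}a^{j-1}$. Among the generated strings of length $l+1$, we lose exactly $ya$ and $yb$, and gain exactly $bx$ and $xb$. So the strict inequality fails at $m=l+1$.

### 4.3 The case of arbitrary $k$

If $T$ consists of $k$ non-overlapping strings, then $qN_T(m)-N_T(m+1)=kN_T(m+1-l)$ for $m\ge l$, and hence $q-\rho(T)\ge kq^{1-l}$. We show that overlaps can reduce this by a factor of $\log_qk$, and asymptotically by no more. A logarithmic factor of the same kind occurs in Hong and Kung's bound for dominator sets in the FFT graph [9].

**Theorem 4.** *Every $T\subseteq\Sigma^l$ with $|T|=k\ge1$ satisfies*
$$q-\rho(T)\ge\frac{kq^{1-l}}{\lceil\log_qk\rceil+2}.$$
*If $q$ is fixed, $k\to\infty$ and $k=o(q^l)$, then the minimum of $q-\rho(T)$ over these sets is $(1+o(1))\,kq^{1-l}/\log_qk$.*

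*Proof.* The inequality is trivial if $\rho=\rho(T)=0$. Otherwise take $f$ from Lemma 1. Let $\kappa(w)$ count the extensions of $w$ in $T$, and put $b_i=1-(q-\rho)\sum_{t=0}^{i-1}\rho^t$. We claim that
$$\rho^if(w)\le\rho^i-\kappa(w)b_i\qquad(|w|=l-i).$$
This is clear if $i=0$ or $\kappa(w)=0$. In the remaining case, (W1) and induction give
$$\rho^if(w)\le q\rho^{i-1}-\kappa(w)b_{i-1}\le\rho^i-\kappa(w)b_i,$$
where the last step uses $\kappa(w)\ge1$.

Take $h=\lceil\log_qk\rceil$ and sum the claim over $|w|=h$. We get
$$kb_{l-h}\le\rho^{l-h}(q^h-\rho^h)\le(q-\rho)hq^{l-1}.$$
Also $k(1-b_{l-h})\le2k(q-\rho)q^{l-h-1}\le2(q-\rho)q^{l-1}$. Adding these proves the inequality.

For the matching construction, put $\delta=k/q^l$ and $g=\log_qk$, and now let
$$h=\lfloor g-2\log_qg\rfloor,\qquad n=l-h,\qquad s=\left\lceil\frac{\delta(1+4\delta)q^n}{h+1}\right\rceil,\qquad x=\frac{s}{q^n}.$$
Since $\delta q^n/(h+1)\to\infty$, the number $y=(h+1)x$ equals $(1+o(1))\delta$. Eventually $\delta(1+4\delta)\le y\le1/2$ and $\delta\le1/4$, which imply $y-y^2\ge\delta$.

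Choose a set $U$ of $s$ strings of length $n$, and a string $w$ of length $l$, uniformly and independently. Each of the $h+1$ substrings of length $n$ of $w$ lies in $U$ with probability $x$. The substrings at two given positions coincide with probability $q^{-n}$, so both lie in $U$ with probability at most $x^2+xq^{-n}\le2x^2$. By inclusion–exclusion, $w$ contains a member of $U$ with probability at least $y-y^2\ge\delta$.

Hence, for some $U$, there is a set $T$ of $k$ strings of length $l$ that each contain a member of $U$. Then $\rho(T)\ge\rho(U)$. Since $n=\log_q(1/\delta)+o(h)$, we have $nx\to0$. Lemma 5(1), applied to $U$, gives
$$q-\rho(T)\le(1+o(1))qx=(1+o(1))\,q\delta/g.\qquad\square$$

## 5 Conclusions and Future Work

We asked how few strings a union of $k$ substring patterns of length $l$ can generate. For each of the $l$ sizes $k_{j,l}$, the only optimal unions for long strings are those that imitate a single run. When the run is somewhat longer than $l/2$, they are the only optimal unions at every length above $l$. For other sizes with $k\to\infty$ and $k=o(q^l)$, the greatest saving from overlaps is asymptotically a factor of $\log_qk$.

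Two cases are not settled here. We have not found the exact optimum between consecutive sizes $k_{j,l}$, where the answer has exceptional cases already for $l=2$ [5]. Nor have we determined, outside the range of Theorem 3, the least length from which the run sets are optimal.

## Appendix

### A Proof of Lemma 1

Consider the digraph on $\Gamma^l\setminus T$ with an arc from $cy$ to $yc'$ whenever $|y|=l-1$ and both strings are vertices. Its walks correspond to the strings of length at least $l$ that avoid $T$, so its spectral radius is $\rho=\rho(T)$. Choose a strongly connected component $V$ with spectral radius $\rho$. By the Perron–Frobenius theorem, it has a positive right eigenvector $v$ for $\rho$, which we normalize to have sum one.

Call a string of length at least $l$ *admissible* if all its substrings of length $l$ lie in $V$. Define
$$f(w)=\sum_{y\in V:\ wy\text{ admissible}}v(y).$$
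Then $0\le f\le1$, $f(\varepsilon)=1$, (W2) holds, and $f$ vanishes on $T$.

For (W1), write each string $cy$ of length $l+1$ as $y'c'$. The string $wcy$ is admissible exactly when $wy'$ is admissible and $y$ is an out-neighbour of $y'$ in $V$. Summing $v(y)$ over these out-neighbours gives $\rho v(y')$, as required.

Since $\rho>0$, every vertex of $V$ has an in-neighbour in $V$. Thus every admissible string can be extended to the left, which gives (W3).

Finally, if $|w|=l-1$ and $cw\in X$, then $cw\in V$. So $cwy$ is admissible exactly when $wy$ is, and (W4) follows. □

### B Proof of Lemma 4

By Theorem 2, $\rho=\rho(T)\le\beta$. Also $\rho\ge\beta-\eta>0$, so we may take $f$ from Lemma 1. Put $h=l-j$ and $\sigma=1/(8q^2)$. Since $\beta^n-\rho^n\le nq^{n-1}\eta$, we have
$$\beta^l-\rho^l\le\sigma,\qquad \beta^n-\rho^n<\gamma_0\quad(n\le l+1).\tag{8}$$

**Step 1: reduction to one missing string.** Apply Lemma 2 with $A=X$ at level $j-1$. It gives
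$$G(\varepsilon)\ge\rho^{j-1}>\beta^{j-1}-\gamma_0 .$$
By (3), the complete $q$-ary tree has $G(\varepsilon)=\omega_{j-1}=\beta^{j-1}$. A missing string of length $j-1$ would lower this by at least $\gamma_0$. Thus $e(n)=0$ for $n\le j-1$.

Lemma 3, (8) and the integrality of $e$ now give, by induction, $e(n)\ge0$ for all $n\le l+1$. Since $p(l)\le q^l-|T|=R(l)$, we have $e(l)=0$ and $T=\Sigma^l\setminus X$.

Suppose that a string $v$ of length $j$ is missing from $X$. Inequality (6) holds, and it forces $v=a^j$ for some $a$, as before. Then $T\supseteq T_{j,l}(a)$, and the two sets are equal because they have the same size.

It therefore suffices to derive a contradiction from the assumption $\Sigma^j\subseteq X$. Under this assumption $1\le h\le j-1$.

**Step 2: the shape of the tree.** Use the set $A=A_q$ at level $l-1$, and write $\Delta=G-F$ and $\bar f=1-f$. By our assumption, $A$ contains every string of length at most $j-1$.

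Since $\sum_c\bar f(c)=q-\rho$, some letter $a$ has $\bar f(a)\ge(q-\beta)/q$. Thus
$$\beta^{j-2}\bar f(a)\ge\frac{\theta_{j-2}}q=\frac{q-1}{q\beta^2}>\sigma.\tag{9}$$
Let $u=a^h$. It belongs to $A$ and has height $j-1$. Lemma 3 with $n=l-1$, together with Step 1 and (8), gives $\Delta(u)\le\sigma$.

Call $w$ *full* if all its extensions of length $l-1$ belong to $A$. If $w$ has height $i$ and is full, then $G(w)=\omega_i$ and $F(w)=\rho^if(w)$, so
$$\Delta(w)\ge\beta^i\bar f(w)-\theta_i .$$
If $w$ is not full, then $G(w)<\omega_i$, so $\Delta(w)\ge0$ by Lemma 2. Since $\bar f(u)\ge\bar f(a)$ by (W2), and $\theta_{j-1}=0$, inequality (9) shows that $u$ is not full.

Let $w\in A$ be non-full, of height $i\le j-1$. Then $i\ge1$, and $w$ has $\nu\ge1$ non-full children. From $\Delta(w)=(q-1)\theta_{i-1}+\sum_c\Delta(wc)$ we obtain
$$\Delta(w)\ge(\nu-1)\theta_{i-1}+\sum_{wc\text{ full}}\beta^{i-1}\bar f(wc)+\sum_{wc\text{ non-full}}\Delta(wc).\tag{10}$$
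All terms are non-negative, and $\theta_{i-1}\ge\theta_{j-2}>\sigma$. So if $\Delta(w)\le\sigma$, then $w$ has exactly one non-full child, and that child again has $\Delta\le\sigma$.

Follow these children from $u$ until we reach a string $z\notin A$. Up to level $l-1$, the extensions of $u$ outside $A$ are precisely the extensions of $z$. Since $|z|\ge j$, the height $t$ of $z$ is at most $h-1$. We have $G(u)=\omega_{j-1}-\omega_t$, and the $\omega_i$ increase by (3). Therefore
$$F(u)\ge\beta^{j-1}-\omega_{h-1}-\sigma.\tag{11}$$

**Step 3: the weight lost along the run.** By (9), (10) and (W2), the child $ua$ is not full. Hence all other children of $u$ are full. Using (W2), (10) and (2), we get for $0\le n\le h$
$$\sum_{b\ne a}\bar f(a^nb)\le\sum_{b\ne a}\bar f(ub)\le\sigma\beta^{2-j}\le\frac{q-\beta}{8}.$$
By (W1), $\sum_c\bar f(a^nc)=q-\rho f(a^n)\ge q-\beta+\beta\bar f(a^n)$. Consequently
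$$\bar f(a^{n+1})\ge\tfrac78(q-\beta)+\beta\bar f(a^n)\qquad(0\le n\le h).$$
Now $\bar f(\varepsilon)=0$, $(q-\beta)\beta^{j-1}=\gamma_0$ and $\omega_n=\beta\omega_{n-1}+\gamma_0$. Induction therefore gives $\beta^{j-1}\bar f(a^{h+1})\ge\frac78\omega_h$.

Every $w\in A$ of length $l-1$ has $aw\in X$, and so $f(w)=f(aw)$ by (W4). Summing over such extensions of $u$, we obtain
$$F(u)\le\rho^{j-1}f(au)\le\beta^{j-1}-\tfrac78\omega_h .$$
With (11), this yields $\frac78\omega_h\le\omega_{h-1}+\sigma$. But $\beta>1.6$ and $\gamma_0>1/2$, so
$$\tfrac78\omega_h=\tfrac78\beta\omega_{h-1}+\tfrac78\gamma_0>\omega_{h-1}+\sigma,$$
a contradiction. □

### C Proof of Lemma 5

The counting used here is standard for sparse sets of forbidden strings; compare [13]. Write $N=N_T$ and $D(m+1)=qN(m)-N(m+1)$. Thus $D(m+1)$ counts the strings of length $m+1$ whose only occurrence of a member of $T$ is a suffix, and $H_T(m)=D(m+1)/N(m)$. Put $\lambda=q(1-2\delta)$. For $i\le l$ we have $\lambda^i\ge(1-2l\delta)q^i\ge q^i/2$.

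We prove part 1 by induction on $m$, noting that it implies $N(m+1)\ge\lambda N(m)>0$. If $m+1<l$, then $D(m+1)=0$. Otherwise
$$D(m+1)\le|T|\,N(m+1-l)\le|T|\,\lambda^{1-l}N(m)\le\frac{q\delta}{1-2l\delta}\,N(m).$$

For part 2, let $m,n\ge l$. Cutting a string after $n$ letters gives $D(n+m+1)\le N(n)D(m+1)$. The concatenation of two avoiding strings also avoids $T$, unless a member of $T$ crosses the junction. Hence
$$N(n+m)\ge N(n)N(m)-\sum_{i=1}^{l-1}|T|\,N(n-i)N(m-l+i)\ge(1-2l\delta)N(n)N(m),$$
where the last step uses part 1 and $\lambda^l\ge q^l/2$.

Dividing, we find $H_T(n+m)\le H_T(m)/(1-2l\delta)$ for all $n\ge l$. So all sufficiently late ratios $N(t+1)/N(t)$ are at least $q-H_T(m)/(1-2l\delta)$, and the same bound holds for $\rho(T)$. □
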